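# THE BEST ERROR EXPONENT OF THE ROBBINS–MONRO METHOD

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The Robbins–Monro levels $x_n$ converge in probability to the root $\theta$ of a monotone regression function. We ask how fast $\Pr[|x_n-\theta|>\epsilon]$ can be made to decrease by choosing a fixed sequence of gains with divergent sum. Suppose that the responses are bounded, increase stochastically with the level, and can still point the wrong way at infinitely distant levels. Under two mild regularity conditions the answer is

$$\exp\left\{-(K+o(1))\,n\,e^{-\sqrt{2\log\rho\,\log n}}\right\},$$

where $\rho>1$ and $K>0$ are explicit and do not depend on $\epsilon$ or $x_1$. An explicit sequence attains this rate, and no sequence attains a larger constant for all large $n$. For the estimation of a quantile from binary data we find the best coefficient of $\sqrt{\log n}$, both when the procedure must be distribution-free and when the two tails have a known common order.

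**2. Introduction.** Let the response $Y(x)$ at level $x$ have distribution function $H(y\mid x)$ and mean $M(x)$. To locate the root $\theta$ of $M(x)=\alpha$, Robbins and Monro (*Ann. Math. Statist.* 22 (1951), 400–407) start from a constant $x_1$ and put

$$x_{n+1}=x_n+a_n(\alpha-y_n),\tag{1}$$

where $y_n$ has the conditional distribution $H(\cdot\mid x_n)$ given the past. We assume throughout that

$$|Y(x)-\alpha|\le C,\tag{2}$$

$$M\text{ is nondecreasing},\qquad M(x)<\alpha\ \text{ for }x<\theta,\qquad M(x)>\alpha\ \text{ for }x>\theta.\tag{3}$$

Both conditions follow from the hypotheses of their Theorem 2. By a *gain sequence* we mean any sequence of positive constants with $\sum a_n=\infty$. It need not be monotone, and it may be chosen with full knowledge of $H$. Fix $\epsilon>0$ and write

$$p_n=\Pr[|x_n-\theta|>\epsilon],\qquad I_n=\log(1/p_n).\tag{4}$$

Robbins and Monro showed that $I_n\to\infty$ for a large class of gains, and left optimality aside. Our problem is to make $I_n$ grow as fast as possible.

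There are two obstacles. If the late gains are large, a short run of misleading responses just before time $n$ spoils $x_n$. If they are small, a run of misleading responses at the very beginning carries the level so far away that it cannot return by time $n$, since by (2) it returns at bounded speed. The usual gains $cn^{-\gamma}$, $0<\gamma\le1$, lose a power of $n$ in $I_n$ to one obstacle or the other. We shall see that the best gains exceed $1/n$ by a factor which is roughly $e^{\kappa\sqrt{\log n}}$. Under the conditions of Theorem 2 below,

$$\max_{\{a_n\}}\ \liminf_{n\to\infty}\ \frac{I_n}{n\,e^{-\sqrt{2\log\rho\,\log n}}}=K.\tag{5}$$

All our results concern the last level of (1), without truncation, averaging or data-dependent gains.

Large deviations for gains of order $1/n$ were studied by Woodroofe (*Z. Wahrsch. Verw. Gebiete* 21 (1972), 329–338) and by Komlós and Révész (*ibid.* 25 (1972), 39–47). As far as we know, the observation that a bounded regression function can prevent exponential decay goes back to that work, and we claim no novelty for it. Chen, Keilbar and Wu (*J. Mach. Learn. Res.* 24 (2023), no. 91) give tail bounds for the averaged quantile recursion. Van Parys (arXiv:2609.37425) optimizes the failure exponent of an averaged subgradient method when the number of observations is known in advance, and obtains an exponent linear in $n$. Lower bounds over all horizon-free gain sequences are due to Jain, Nagaraj and Netrapalli (arXiv:1904.12443) and to Kornowski and Shamir (arXiv:2604.13870). These concern logarithmic factors in the worst-case optimization error. We know of no earlier determination of the best horizon-free rate for (4).

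**3. A bound for all gain sequences.** From now on $\theta=0$, $t=\log n$, and $S(r)=\sum_{k\le r}a_k$ for real $r$. For $\kappa>0$ put

$$w(r)=r\,e^{-\kappa\sqrt{\log r}},\tag{6}$$

an increasing function for large $r$.

We begin with the first obstacle. Suppose that for some $u_0>0$ and $0<q<1$

$$\Pr[\alpha-Y(x)\ge u_0]\ge q\qquad\text{for }|x|\le\epsilon,\tag{7}$$

and that for some $K'>0$

$$I_n\ge K'w(n)\qquad\text{for all large }n.\tag{8}$$

Choose $c_0>0$ with $c_0\log(1/q)<K'$, and let $l=\lfloor c_0w(j)\rfloor$. Suppose that $u_0(a_j+\dots+a_{j+l-1})>2\epsilon$. Starting from $|x_j|\le\epsilon$, with probability at least $q^l$ each level $x_k$ is followed by an increase of at least $u_0a_k$ until $\epsilon$ is exceeded, and this happens by time $j+l$. For large $j$ we would then have

$$\tfrac12q^l\le p_{j+1}+\dots+p_{j+l}\le l\,e^{-K'w(j)},$$

which is false. So for large $j$ each such block of gains has sum at most $2\epsilon/u_0$. The indices $2^i\le k<2^{i+1}$ are covered by $O(e^{\kappa\sqrt{i\log2}})$ blocks. Summing over $i\le\log_2n$ gives

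**LEMMA 1.** *If* (7) *and* (8) *hold, then*

$$S(n)=O\big(\sqrt t\,e^{\kappa\sqrt t}\big).\tag{9}$$

To treat the second obstacle we assume that

$$H(y\mid x)\text{ is nonincreasing in }x\text{ for every }y.\tag{10}$$

Then $Y(x)$ has limits in distribution $Y(+\infty)$ and $Y(-\infty)$. The outward displacements per unit gain at the two ends of the line are $\xi_+=\alpha-Y(+\infty)$ and $\xi_-=Y(-\infty)-\alpha$. Put

$$u_\pm=\operatorname{ess\,sup}\xi_\pm,\qquad v_\pm=-E\xi_\pm,\qquad \Lambda_\pm(z)=\log Ee^{z\xi_\pm}.\tag{11}$$

By (3), $v_\pm>0$. We assume that an outward step remains possible:

$$u_+>0,\qquad u_->0.\tag{12}$$

On $(0,\infty)$ the derivative $\Lambda_\pm'$ increases continuously from $-v_\pm$ to $u_\pm$. Hence

$$\Pr[Z_\pm\le z]=\frac{\Lambda_\pm'(z)+v_\pm}{u_\pm+v_\pm}\tag{13}$$

defines a positive random variable $Z_\pm$. Since $\Lambda_\pm''\le C^2$, the negative part of $\log Z_\pm$ is integrable. Our first regularity condition is

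$$E\log Z_\pm<\infty.\tag{14}$$

It holds whenever $\Pr[\xi_\pm>u_\pm-\delta]$ is at least a power of $\delta$ for small $\delta$, for then $u_\pm-\Lambda_\pm'(z)\le u_\pm-\Lambda_\pm(z)/z=O(z^{-1}\log z)$. Define

$$\rho_\pm=\frac{u_\pm+v_\pm}{v_\pm},\qquad K_\pm=e\sqrt{\rho_\pm}\,(u_\pm+v_\pm)\,e^{E\log Z_\pm}.\tag{15}$$

Let $\rho=\max(\rho_+,\rho_-)$, and let $K$ be the smallest $K_\pm$ among the signs for which $\rho_\pm=\rho$. In this section and the next we take $\kappa=\sqrt{2\log\rho}$ in (6).

By reflection we may suppose that $\rho_+=\rho$ and $K_+=K$, and we drop the subscript $+$. Generate the responses from independent uniform variables by the quantile transformation. By (10) this provides independent copies $\xi_k$ of $\xi$ with $\alpha-y_k\ge\xi_k$, so that

$$x_{n+1}\ge x_1+W,\qquad W=\sum_{k\le n}a_k\xi_k.\tag{16}$$

Let $m>0$ satisfy

$$\sum_{k\le n}a_k\Lambda'(m/k)\ge\epsilon+|x_1|+1.\tag{17}$$

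Define a probability measure $Q$ by $dQ/dP=e^{\ell}$, where

$$\ell=\sum_{k\le n}\big[(m/k)\xi_k-\Lambda(m/k)\big].$$

Then $E_QW$ is the left side of (17), so the event $G=\{W>E_QW-1\}$ implies $x_{n+1}>\epsilon$. Markov's inequality, applied to $CS(n)-W\in[0,2CS(n)]$, gives $Q(G)\ge1/(1+2CS(n))$. For $s>0$, Hölder's inequality gives

$$P(G)\ge Q(G)^{1+1/s}\big(Ee^{(1+s)\ell}\big)^{-1/s}.$$

The function $g(z)=\Lambda((1+s)z)-(1+s)\Lambda(z)$ is nonnegative and nondecreasing, and $f(z)=\Lambda(z)/z$ increases from $-v$ to $u$. Therefore

$$\begin{aligned}\log Ee^{(1+s)\ell}=\sum_{k\le n}g(m/k)&\le m\int_0^\infty\frac{g(z)}{z^2}\,dz=m(1+s)\int_0^\infty\frac{f((1+s)z)-f(z)}{z}\,dz\\&=m(1+s)(u+v)\log(1+s),\end{aligned}$$

by Frullani's formula. Since $\log(1+s)\le s$, we have

**LEMMA 2.** *Under* (10) *and* (12), *the inequality* (17) *implies that for every $s>0$*

$$I_{n+1}\le(1+s)(u+v)m+(1+1/s)\log(1+2CS(n)).\tag{18}$$

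The change of measure does not depend on the gains. Consequently (17) is linear in them, and $S$ can be compared with a smooth function. Say that $\Phi(r)=e^{\phi(\log r)}$ has *index* $A$ if $\phi$ is continuously differentiable for large arguments and

$$\phi'(t)=\frac{\kappa}{2\sqrt t}+\frac{A+o(1)}{t}.\tag{19}$$

Fix $c>0$, and let $m=cw(n)$ and $\tau=\log m=t-\kappa\sqrt t+\log c$. Then

$$\sqrt t-\sqrt\tau=\frac\kappa2+\frac{\kappa^2/4-\log c}{2\sqrt t}+O(1/t),\qquad \log\frac t\tau=\frac{\kappa}{\sqrt t}+O(1/t).$$

Integrating (19) from $\tau$ to $t$, and using $\kappa^2/2=\log\rho$, we get

$$\frac{\rho\,\Phi(m)}{\Phi(n)}=1+\frac{\kappa}{2\sqrt t}\left[\log\frac{c}{e^{2A}\sqrt\rho}+o(1)\right].\tag{20}$$

Let $B_n$ be the event $|\log Z|\le\frac12\kappa\sqrt t$. Since $E|\log Z|<\infty$, its complement has probability $o(t^{-1/2})$. On $B_n$ the mean value theorem and the inequality $e^x\ge1+x$ give

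$$\frac{\Phi(m/Z)}{\Phi(m)}\ge1-\frac{\kappa}{2\sqrt t}\,(1+o(1))\log Z,$$

with $o(1)$ uniform. Taking expectations and using (20), we obtain

$$\frac{\rho\,E[\Phi(m/Z);B_n]}{\Phi(n)}\ge1+\frac{\kappa}{2\sqrt t}\left[\log\frac{c}{e^{2A}\sqrt\rho}-E\log Z+o(1)\right].\tag{21}$$

Note also that on $B_n$, uniformly, $m/Z\to\infty$ and $m/Z=o(n)$. This establishes

**LEMMA 3.** *Under* (14), *if $\Phi$ has index $A$ and $m=cw(n)$, then* (20) *and* (21) *hold.*

Suppose now that some gain sequence satisfies (8) with $K'>K$. By (15) we can choose $c>0$, $s>0$ and $A>\frac12$ such that

$$(1+s)(u+v)c<K',\qquad c>e^{2A}\sqrt\rho\;e^{E\log Z}.$$

Put $m=cw(n)$. Condition (7) follows from (10) and (12), so Lemma 1 applies, and the last term of (18) is $o(w(n))$. Thus (18) is incompatible with (8), and (17) must fail for every large $n$.

Choose an integer $r_0\ge2$ with $uS(r_0)>\epsilon+|x_1|+1$. The first $r_0$ terms of (17) have a sum tending to $uS(r_0)$. Hence for large $n$

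$$\sum_{r_0<k\le n}a_k\Lambda'(m/k)\le0.$$

By (13), $\Lambda'(m/k)=(u+v)\Pr[k\le m/Z]-v$. In terms of $T(r)=\sum_{r_0<k\le r}a_k$, the last inequality therefore reads

$$T(n)\ge\rho\,E\,T(\min(m/Z,n)).\tag{22}$$

Take $\Phi(r)=(\log r)^Ae^{\kappa\sqrt{\log r}}$, which has index $A$. The bracket in (21) has a positive limit, whereas $\Phi(n+1)/\Phi(n)=1+O(1/n)$. So there is an integer $n_1>r_0+1$ such that, for $n\ge n_1$, (22) holds, $r_0+1\le m/Z<n$ on $B_n$, and

$$\rho\,E[\Phi(m/Z);B_n]\ge\Phi(n+1).$$

Choose $\delta>0$ such that $T(r)\ge\delta\Phi(r)$ for $r_0+1\le r<n_1$. If this inequality holds for $r_0+1\le r<n$, where $n\ge n_1$, then (22) gives $T(n)\ge\delta\Phi(n+1)$, so it holds for $r<n+1$. By induction $S(n)\ge\delta t^Ae^{\kappa\sqrt t}$ for all large $n$. Since $A>\frac12$, this contradicts (9). We have proved

**THEOREM 1.** *Assume* (2), (3), (10), (12) *and* (14). *For every gain sequence, every $x_1$ and every $\epsilon>0$,*

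$$\liminf_{n\to\infty}\frac{I_n}{n\,e^{-\sqrt{2\log\rho\,\log n}}}\le K.$$

The usual gains fall far short of this bound. For $a_n=c/n$ and $m=n^\sigma$ with $1/\rho<\sigma<1$, the left side of (17) is asymptotic to $c[u\sigma-v(1-\sigma)]\log n$, so $I_n\le n^{1/\rho+o(1)}$. For $a_n=cn^{-\gamma}$ with $0<\gamma<1$, a final run of $O(n^\gamma)$ outward steps shows that $I_n=O(n^\gamma)$.

**4. Gains which attain the bound.** We first derive two upper bounds which use only (2) and (3). The device, an exponential supermartingale started after the last visit to a half-line, is standard; compare Hajek (*Adv. Appl. Probab.* 14 (1982), 502–525).

Let $\{a_n\}$ be nonincreasing, and let $\Gamma$ be any function such that

$$\log Ee^{z(\alpha-Y(x))}\le\Gamma(z)\qquad\text{for }x>R,\ z\ge0.\tag{23}$$

For $j<N$, $\mu>0$ and real $b$, successive conditioning and Markov's inequality give

$$\Pr[x_j,\dots,x_{N-1}>R,\ x_N-x_j\ge b]\le\exp\Big\{-\mu b+\sum_{k=j}^{N-1}\Gamma(\mu a_k)\Big\}.\tag{24}$$

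Suppose that $R\ge\max(|x_1|,Ca_1)$ and $x_N>3R$. Let $j-1$ be the last time before $N$ at which the level is at most $R$. Then $x_j\le2R$, so $j<N$ and $x_N-x_j>R$. Hence, for arbitrary $\mu_j>0$,

$$\Pr[x_N>3R]\le\sum_{j<N}\exp\Big\{-\mu_jR+\sum_{k=j}^{N-1}\Gamma(\mu_ja_k)\Big\}.\tag{25}$$

Next let $d=\min(M(\epsilon/2)-\alpha,\ \alpha-M(-\epsilon/2))>0$. For $x>\epsilon/2$, Hoeffding's lemma bounds the left side of (23) by $-dz+C^2z^2/2$, which is at most $-dz/2$ when $z\le d/C^2$. Suppose that $N<n$ and

$$a_k\le a_N\le\frac{\epsilon}{4C}\quad(N\le k<n),\qquad \epsilon\le b\le\frac d4\sum_{k=N}^{n-1}a_k.\tag{26}$$

We apply (24) with threshold $\epsilon/2$ and $\mu=d/(C^2a_N)$ to the event $\{x_N\le b,\ x_n>\epsilon\}$. If $x_N,\dots,x_{n-1}$ all exceed $\epsilon/2$, then $x_n-x_N\ge-b$, and this case has probability at most $e^{\mu b-2\mu b}\le e^{-\mu\epsilon/4}$. Otherwise let $j-1\ge N$ be the last time before $n$ at which the level is at most $\epsilon/2$. Then $x_j\le3\epsilon/4$, so $j<n$ and $x_n-x_j\ge\epsilon/4$. For each $j$ this has probability at most $e^{-\mu\epsilon/4}$. Adding,

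$$\Pr[x_n>\epsilon]\le\Pr[x_N>b]+n\exp\Big\{-\frac{d\epsilon}{4C^2a_N}\Big\}.\tag{27}$$

Thus we have

**LEMMA 4.** *For nonincreasing gains,* (23) *and $R\ge\max(|x_1|,Ca_1)$ imply* (25). *For arbitrary gains,* (26) *implies* (27).

We shall use $N=\lfloor n-n/t\rfloor$ and $b=3R$. For nonincreasing gains tending to zero, (26) then holds for large $n$ provided that $R\to\infty$ and $R=o(na_n/t)$.

Return to the assumptions of Theorem 1. Our second regularity condition is that there exist numbers $\eta(R)\ge0$, with $\eta(R)=o(1/\log R)$ as $R\to\infty$, such that

$$\log Ee^{\pm z(\alpha-Y(x))}\le\Lambda_\pm(z)+\eta(R)z\qquad\text{for }\pm x>R,\ z\ge0.\tag{28}$$

Let $\{a_n\}$ be nonincreasing, with $a_n=a(n)$ for large $n$, where

$$a(r)=\frac{e^{\kappa\sqrt{\log r}}}{r\,\log\log r},\qquad \kappa=\sqrt{2\log\rho}.\tag{29}$$

These gains satisfy the conditions (6) and (26) of Robbins and Monro's paper. For large $r$, the function $ra(r)$ increases and $r^{3/4}a(r)$ decreases.

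Put $\Phi(r)=\int_3^ra(x)\,dx$, so that $S(r)=\Phi(r)+O(1)$. With $L(t)=e^{\kappa\sqrt t}/\log t$, the derivative of $(2/\kappa)(\sqrt t-1/\kappa)L(t)$ is $L(t)[1+O(1/(\sqrt t\log t))]$. Integrating,

$$\Phi(r)=\frac2\kappa\Big(\sqrt{\log r}-\frac1\kappa+o(1)\Big)\,r\,a(r).\tag{30}$$

Since $\phi'(\log r)=ra(r)/\Phi(r)$, it follows that $\Phi$ has index $\frac12$.

Consider first the sign for which $\rho_\pm=\rho$ and $K_\pm=K$, and let $m=cw(n)$ with $c>K/(u+v)$. The left side of (17) equals $v[\rho\,ES(\min(m/Z,n))-S(n)]$, which tends to infinity by (21). Lemma 2, with $s\downarrow0$ and $c\downarrow K/(u+v)$, gives

$$\limsup I_n/w(n)\le K.\tag{31}$$

For the opposite inequality it suffices by reflection to bound $\Pr[x_n>\epsilon]$, provided that we now allow $\rho_+\le\rho$. We write $u,v,\Lambda,Z$ for the quantities with subscript $+$. Take $R=e^{\kappa\sqrt t/2}$. Since $1/a_N\sim w(n)\log\log n$, the last term of (27) is smaller than $e^{-Bw(n)}$ for every fixed $B$ and all large $n$. We call such a term negligible.

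In (25) we take $\Gamma(z)=\Lambda(z)+\eta z$, where $\eta=\eta(R)=o(t^{-1/2})$. Let $J=\lfloor n/t\rfloor$. For $j>J$ choose $\mu_j=v/(C^2a_J)$. Since $\Gamma(z)\le-(v-\eta)z+C^2z^2/2$, all the terms $\Gamma(\mu_ja_k)$ with $k\ge j$ are nonpositive for large $n$. Also $R/a_J\ge RJ/(na_n)$, which is of larger order than $w(n)$. So the terms of (25) with $j>J$ are negligible.

For $j\le J$ choose $\mu_j=\mu=1/a(m)$, where

$$m=cw(n),\qquad c=e\sqrt\rho\;e^{E\log Z},$$

and write $\Sigma_j=\sum_{k=j}^{N-1}\Gamma(\mu a_k)$. The function $\Gamma$ is convex and vanishes at $0$. So as $k$ increases, the terms $\Gamma(\mu a_k)$ are first nonnegative and then negative, and therefore

$$\Sigma_j\le\max(\Sigma_1,\Sigma_J)\qquad(j\le J).$$

For $k\ge J$ we have $m/k\le\mu a_k\le\mu a_J\to0$. Hence $\Sigma_J\le-\frac12vm\log(N/J)$ for large $n$, and $e^{\Sigma_J}$ is negligible.

It remains to estimate $\Sigma_1$. Put $\Delta(z)=\Lambda(z)+vz$ for $z<1$ and $\Delta(z)=\Lambda(z)-uz$ for $z\ge1$. For large $n$, $\mu a_k\ge1$ exactly when $k\le m$, so

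$$\Sigma_1=\mu\big[(u+v)S(m)-(v-\eta)S(N-1)\big]+\sum_{k<N}\Delta(\mu a_k).\tag{32}$$

We have $\Delta\le0$ on $[1,\infty)$ and $\Delta(z)\le C^2z^2/2$ on $(0,1)$. Moreover $\mu a_k\le(m/k)^{3/4}$ for $k>m$. Thus the function $r\mapsto\Delta(\mu a_{\lceil mr\rceil})$ is at most $\frac12C^2\min(1,r^{-3/2})$, and it tends to $\Delta(1/r)$ for $r\ne1$. Fatou's lemma and an integration by parts give

$$\begin{aligned}\limsup\frac1m\sum_{k<N}\Delta(\mu a_k)&\le\int_0^\infty\frac{\Delta(z)}{z^2}\,dz\\&=-(u+v)+\int_0^1\frac{\Lambda'(z)+v}{z}\,dz-\int_1^\infty\frac{u-\Lambda'(z)}{z}\,dz\\&=-(u+v)(1+E\log Z).\end{aligned}\tag{33}$$

By (30), $\mu S(m)\sim2m\sqrt t/\kappa$ and $S(N-1)=S(n)(1+o(t^{-1/2}))$. The first term on the right of (32) is therefore

$$(u+v)\,\mu S(m)\left[1-\frac{S(n)}{\rho_+S(m)}\big(1+o(t^{-1/2})\big)\right].$$

If $\rho_+<\rho$, then (20) shows that this is at most a negative multiple of $m\sqrt t$, and $e^{\Sigma_1}$ is negligible. If $\rho_+=\rho$, then (20) with $A=\frac12$ shows that it equals $(u+v)m[E\log Z+o(1)]$. Adding (33), we find in this case

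$$\Sigma_1\le-(u+v+o(1))\,m=-(K_++o(1))\,w(n).$$

The number of terms in (25) is immaterial, since $\log n=o(w(n))$. Hence $p_n\le e^{-(K+o(1))w(n)}$. Together with (31) this proves

**THEOREM 2.** *Assume the hypotheses of Theorem* 1 *and* (28). *For nonincreasing gains given by* (29) *for large $n$, and for every $x_1$ and $\epsilon>0$,*

$$I_n\sim K\,n\,e^{-\sqrt{2\log\rho\,\log n}}.$$

*Consequently* (5) *holds.*

Integrals like that in (33) are familiar from the tails of sums with harmonic weights; see Granville and Soundararajan (*Geom. Funct. Anal.* 13 (2003), 992–1028).

We give two examples. In each, $M$ is bounded and satisfies (3), and $M(x)-M(\pm\infty)=o(1/\log|x|)$ as $x\to\pm\infty$.

(a) Let $Y(x)-M(x)$ be uniform on $[-b,b]$, where $b>|M(\pm\infty)-\alpha|$. All the hypotheses hold, and $\rho_\pm=b/|M(\pm\infty)-\alpha|$.

(b) Let $Y(x)$ take the values $0$ and $1$, with $M(-\infty)>0$ and $M(+\infty)<1$, as when responses are occasionally misrecorded. Put $q_x=1-M(x)$ and $q=1-M(+\infty)$. Then (28) follows for the sign $+$ from

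$$\log\frac{1+q_x(e^z-1)}{1+q(e^z-1)}\le\frac{q_x-q}{q}\,z,$$

and similarly for the sign $-$. The other hypotheses are immediate. For $\alpha=\frac12$, $M(-\infty)=\frac14$ and $M(+\infty)=\frac34$ we get $\rho=3$.

**5. Quantiles and distribution-free gains.** The gains (29) require a knowledge of $\rho$. Furthermore (12) fails in the quantile problem of Robbins and Monro, where misleading responses become rare at distant levels. Both matters can be handled if we ask only for the coefficient of $\sqrt{\log n}$.

Assume (2) and (3) alone. Let $\kappa>0$ be arbitrary, and let $\{a_n\}$ be nonincreasing with

$$a_n=a(n)=e^{\kappa\sqrt{\log n}}/n\qquad\text{for large }n.\tag{34}$$

Then $S(r)\sim(2/\kappa)\sqrt{\log r}\,e^{\kappa\sqrt{\log r}}$. In this section $u>0$ is any constant with $\alpha-Y(x)\le u$ for all $x$, and $v=M(+\infty)-\alpha$. Let $\beta\ge0$ be such that, for every $\delta>0$ and all sufficiently large $R$,

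$$\log Ee^{z(\alpha-Y(x))}\le-(v-\delta)z\qquad\text{for }x>R,\ 0\le z\le R^{\beta-\delta}.\tag{35}$$

By Hoeffding's lemma, (35) always holds with $\beta=0$.

Fix $0<\delta<\min(v,\kappa)$, and put

$$R=e^{(\kappa-\delta)\sqrt t},\qquad b_0=\frac2\kappa\log\frac{u+v}{v-\delta},\qquad m=ne^{-b_0\sqrt t},\qquad \mu=\frac{R^{\beta-\delta}}{a(m)}.$$

In (25) take every $\mu_j=\mu$, and take $\Gamma(z)=-(v-\delta)z$ for $z\le R^{\beta-\delta}$ and $\Gamma(z)=uz$ otherwise. For $j>m$ the inner sum is negative. For $j\le m$ it is at most

$$\mu\big[(u+v-\delta)S(m)-(v-\delta)S(N-1)\big].$$

This too is negative for large $n$, because $S(N-1)/S(m)\to e^{\kappa b_0/2}=(u+v)/(v-\delta)$. Hence $\Pr[x_N>3R]\le ne^{-\mu R}$, where

$$\mu R\ge n\exp\big\{[(\kappa-\delta)(1+\beta-\delta)-b_0-\kappa]\sqrt t\big\}.$$

We insert this in (27), note that $1/a_N\sim ne^{-\kappa\sqrt t}$, and let $\delta\to0$. The result is

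**LEMMA 5.** *Under* (2), (3), (34) *and* (35),

$$-\log\Pr[x_n>\epsilon]\ge n\,e^{-(\kappa^*+o(1))\sqrt t},\qquad \kappa^*=\max\Big(\kappa,\ \frac2\kappa\log\frac{u+v}{v}-\beta\kappa\Big).$$

Taking $u=C$ and $\beta=0$, and reflecting, we obtain

**THEOREM 3.** *Fix any $\kappa>0$ and use the gains* (34). *Whenever* (2) *and* (3) *hold, and in particular under the hypotheses of Robbins and Monro's Theorem* 2, *$I_n\ge n\,e^{-O(\sqrt{\log n})}$ for every $x_1$ and $\epsilon>0$.*

Now let $Y(x)$ be $1$ with probability $F(x)$ and $0$ otherwise. Here $F$ is a distribution function satisfying (3), and $0<\alpha<1$. To the right of the root we have $u=\alpha$ and $v=1-\alpha$, and to the left these are interchanged. Accordingly put

$$\rho=\frac1{\min(\alpha,1-\alpha)},\qquad \kappa_\beta=\sqrt{\frac{2\log\rho}{1+\beta}}.$$

Say that $F$ has *tails of order* $\beta$, where $0\le\beta<\infty$, if $0<F(x)<1$ for all $x$ and

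$$\log\frac1{1-F(x)}=x^{\beta+o(1)},\qquad \log\frac1{F(-x)}=x^{\beta+o(1)}\qquad(x\to\infty).\tag{36}$$

The Cauchy, logistic and normal distributions have tails of order $0$, $1$ and $2$ respectively.

For $x>R$,

$$\log Ee^{z(\alpha-Y(x))}\le-(1-\alpha)z+(1-F(R))\,z\,e^z,$$

so (36) implies (35), and likewise after reflection. When $\kappa=\kappa_\beta$, Lemma 5 gives $\kappa^*=\kappa_\beta$ on both sides of the root.

Conversely, let $F$ have tails of order $\beta$, and suppose that some gain sequence has $I_n\ge ne^{-\kappa\sqrt t}$ for all large $n$, where $0<\kappa<\kappa_\beta$. By reflection we may take $\alpha\ge\frac12$, so that $\rho=1/(1-\alpha)$. Condition (7) holds with $u_0=\alpha$, and Lemma 1 gives

$$S(n)\le e^{(\kappa+o(1))\sqrt t}.\tag{37}$$

Since $\kappa<\kappa_\beta$, we can choose $b$ with $(1+\beta)\kappa<b<(2/\kappa)\log\rho$. Let $m=\lfloor ne^{-b\sqrt t}\rfloor$. By (36) and (37), the probability that $y_1=\dots=y_m=0$ is at least

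$$[1-F(x_1+S(n))]^m\ge\exp\{-m\,e^{(\beta\kappa+o(1))\sqrt t}\}=\exp\{-o(ne^{-\kappa\sqrt t})\}.$$

This exceeds $p_{n+1}$ for large $n$. On the same event, whatever the later responses may be,

$$x_{n+1}\ge x_1+\alpha S(m)-(1-\alpha)(S(n)-S(m))=x_1+S(m)-S(n)/\rho.$$

The right side must therefore be at most $\epsilon$. Since $S(m)\to\infty$, it follows that $\liminf S(n)/S(m)\ge\rho$.

Choose $\kappa'>\kappa$ with $\kappa'b/2<\log\rho$, and let $\Phi(r)=e^{\kappa'\sqrt{\log r}}$. Then $\Phi(n)/\Phi(m)\to e^{\kappa'b/2}<\rho$. So for all large $n$ we have $1\le m<n$ and $S(n)/\Phi(n)\ge S(m)/\Phi(m)$. By induction $S(n)/\Phi(n)$ is bounded away from zero, contrary to (37). This proves

**THEOREM 4.** *Consider the quantile problem, with $F$ satisfying* (3) *and with arbitrary $x_1$ and $\epsilon>0$.*

(i) *If $F$ has tails of order $\beta$, the gains* (34) *with $\kappa=\kappa_\beta$ give $I_n\ge n\,e^{-(\kappa_\beta+o(1))\sqrt{\log n}}$.*

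(ii) *If $F$ has tails of order $\beta$ and $0<\kappa<\kappa_\beta$, then every gain sequence has $I_n<n\,e^{-\kappa\sqrt{\log n}}$ for infinitely many $n$.*

(iii) *The gains* (34) *with $\kappa=\kappa_0$, which depend only on $\alpha$, give $I_n\ge n\,e^{-(\kappa_0+o(1))\sqrt{\log n}}$ for every $F$. No gain sequence achieves a smaller coefficient, even for the Cauchy distribution alone.*

For the median, the best distribution-free coefficient is $\sqrt{2\log2}$. It falls to $\sqrt{\log2}$ for a logistic response curve and to $\sqrt{\frac23\log2}$ for a normal one. We have not determined the analogue of $K$ in this problem.

**6. Other arrangements of the experiment.** Robbins and Monro also considered replacing $y_n$ by the mean of a fixed number $r$ of observations at the same level. In the setting of Theorem 2 this preserves the hypotheses and leaves $u_\pm$ and $v_\pm$ unchanged. It replaces $\Lambda_\pm(z)$ by $r\Lambda_\pm(z/r)$, hence $Z_\pm$ by $rZ_\pm$ and $K$ by $rK$. A total of $n$ observations now provides $n/r$ steps, and $rKw(n/r)\sim Kw(n)$. So the best exponent for a given number of observations is the same for every group size.

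Knowing the number of observations in advance makes a real difference. For arbitrary $a_1,\dots,a_{N-1}$ we have $|x_N|\le b$, where $b=\epsilon+|x_1|+CS(N-1)$. Use the constant gain $4b/(d(n-N))$ for $N\le k<n$. For large $n$ the conditions (26) hold, and (27) with its reflection gives

$$I_n\ge\frac{d^2\epsilon\,(n-N)}{16\,C^2b}-\log 2n.$$

With $N=1$ this is an exponent linear in $n$. Repeating the construction on longer and longer blocks yields a single gain sequence with $I_n\ge n/\log n$ infinitely often. Thus the lower limit in Theorem 1 cannot be replaced by an upper limit. The factor $e^{-\sqrt{2\log\rho\,\log n}}$ in (5) is the loss incurred by requiring one sequence of gains to serve for every large $n$.
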